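# A Short Stability Proof for Switching Control of Linear Time-Varying Networked Control Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Razeghi-Jahromi, Manaffam, Seyedi and Vosoughi gave convex conditions for stabilizing a linear time-varying network whose coefficient matrices have bounded derivatives. If the conditions are feasible at every update time, the resulting switched observer-based controller meets prescribed gain bounds and makes the network globally asymptotically stable. We give a short, self-contained proof of this theorem under its original hypotheses. One differential inequality for one weighted quadratic function replaces two auxiliary theorems and an appeal to input-to-state stability. It also gives an explicit decay estimate. A scalar example shows that the input-to-state stability asserted in the original proof can fail under the hypotheses of the theorem, so the new proof also closes a gap.

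***Index Terms*—** Linear time-varying networked control systems, distributed observers, switching stabilization, Lyapunov functions.

## I. Introduction

In a networked control system (NCS), coupled plants are regulated by local controllers that exchange measurements and state estimates. Links are costly and large gains are undesirable, so a design should stabilize the network with few links and bounded gains. When the plants vary in time, one can compute gains from the current model, hold them for a while, and then compute them again. Stability must then be established for the resulting switched system.

The relevant literature falls into two groups. The first concerns the design of the control network. Razeghi-Jahromi and Seyedi [1] found convex stability conditions for time-invariant networks of arbitrary topology. Razeghi-Jahromi, Manaffam, Seyedi and Vosoughi [2] extended them to linear time-varying (LTV) networks. Their main result is [2, Theorem 3], and theirs is the only proof of it that we know. That proof has four stages:

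1. A limit argument on sampled Lyapunov values treats the state-feedback loop.
2. A cited cascade theorem, based on input-to-state stability (ISS), adds the observer.
3. The convex conditions are translated into the hypotheses of the first two stages.
4. A corollary shows that the update times do not accumulate.

The second group supplies the tools. Lyapunov functions that do not increase at switching times are standard [3], [4]. So are weighted sums of Lyapunov functions for interconnected systems [5, Ch. 9], and the related rescaling that makes the off-diagonal part of a triangular system small [6]. Lyapunov inequalities in which only the integral of the coefficient is controlled appear in [5, Lemma 9.4], [7] and [8]. Zhou [7] also studies nonuniform exponential stability of triangular LTV systems.

In this paper, we combine these classical ideas into a direct proof of [2, Theorem 3]. We fix a time interval first. We then weight the observer error by a constant that exceeds the total observer-to-plant coupling on that interval. With this weight, the coupling can enlarge the Lyapunov function by a factor of at most $\exp(1)$. The weight grows at most quadratically with the length of the interval, while the decay is exponential, and stability follows. The first two stages above are no longer needed, and no stability theorem is quoted. The elementary bounds on the gains, the holding times and the drift between updates are those of [1], [2], and we prove them again in a few lines.

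## II. Notation and Problem Definition

*1) Notation:* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\preceq$ for the semidefinite order on symmetric matrices, and $\circ$ for the entrywise product. The matrix $\mathbf 1^{n\times n}$ has all entries equal to one. The indices $i,j$ range over $\{1,\dots,N\}$.

*2) Problem Definition:* The $i$th plant has state $\mathbf x_i\in\mathbb R^{n_i}$. After stacking the $N$ plants, the network is

$$\dot{\mathbf x}=(\mathbf A(t)+\mathbf H(t))\mathbf x+\mathbf B(t)\mathbf u,\qquad \mathbf y=\mathbf C(t)\mathbf x,\qquad t\ge0. \tag{1}$$

Here $\mathbf A,\mathbf B,\mathbf C$ are block diagonal, and the coupling $\mathbf H=[\mathbf H_{ij}]$ has zero diagonal blocks. The gains are updated at times $0=t_0<t_1<\cdots$. On $[t_k,t_{k+1})$ the controller is

$$\begin{aligned}
\dot{\hat{\mathbf x}}&=(\mathbf A(t)+\mathbf H(t))\hat{\mathbf x}+\mathbf B(t)\mathbf u+(\mathbf M_k+\mathbf O_k)(\mathbf C(t)\hat{\mathbf x}-\mathbf y),\\
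\mathbf u&=(\mathbf K_k+\mathbf L_k)\hat{\mathbf x}.
\end{aligned}\tag{2}$$

The local gains $\mathbf K_k,\mathbf M_k$ are block diagonal, and the coupling gains $\mathbf L_k,\mathbf O_k$ have zero diagonal blocks. The blocks are required to satisfy

$$\|\mathbf K_{k,i}\|\le\kappa_i,\quad \|\mathbf L_{k,ij}\|\le\iota_{ij},\quad \|\mathbf M_{k,i}\|\le\mu_i,\quad \|\mathbf O_{k,ij}\|\le\omega_{ij}. \tag{3}$$

We put

$$g=\sum_i\kappa_i+\sum_{i\ne j}\iota_{ij},\qquad \hat g=\sum_i\mu_i+\sum_{i\ne j}\omega_{ij}.$$

With $\mathbf e=\hat{\mathbf x}-\mathbf x$, the closed loop reads

$$\begin{aligned}
\dot{\mathbf x}&=[\mathbf A(t)+\mathbf H(t)+\mathbf B(t)(\mathbf K_k+\mathbf L_k)]\mathbf x+\mathbf B(t)(\mathbf K_k+\mathbf L_k)\mathbf e,\\
\dot{\mathbf e}&=[\mathbf A(t)+\mathbf H(t)+(\mathbf M_k+\mathbf O_k)\mathbf C(t)]\mathbf e.
\end{aligned}\tag{4}$$

Its state $\mathbf z=(\mathbf x,\mathbf e)$ is continuous across updates. The closed loop is *globally asymptotically stable* if, for each initial time, the origin is Lyapunov stable and every solution tends to it.

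**Assumption 1.** *The matrices $\mathbf A,\mathbf B,\mathbf C,\mathbf H$ are $C^1$ functions of $t\ge0$, with $\|\dot{\mathbf A}\|\le a$, $\|\dot{\mathbf B}\|\le b$, $\|\dot{\mathbf C}\|\le c$ and $\|\dot{\mathbf H}\|\le h$.*

The matrices themselves may be unbounded. The subsystems in [2] are also assumed controllable and observable, but the proof below does not use this.

## III. Switching Stabilization with One Weighted Lyapunov Function

We first recall the design of [2]. Fix positive numbers $\gamma,\beta_i,\epsilon_i$, and let

$$\boldsymbol\beta=\operatorname{diag}(\beta_i\mathbf 1^{n_i\times n_i}),\quad \boldsymbol\epsilon=\operatorname{diag}(\epsilon_i\mathbf I_{n_i}),\quad \beta=\min_i\beta_i,\quad \epsilon=\min_i\epsilon_i.$$

The unknowns at time $t_k$ are symmetric block diagonal matrices $\mathbf Z_k,\hat{\mathbf P}_k$, block diagonal matrices $\mathbf W_k,\hat{\mathbf W}_k$, and matrices $\mathbf Y_k,\hat{\mathbf Y}_k$ with zero diagonal blocks. Define

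$$\begin{aligned}
\mathbf F_k(t)&=(\mathbf A(t)+\mathbf H(t))\mathbf Z_k+\mathbf B(t)(\mathbf W_k+\mathbf Y_k)+\boldsymbol\beta\circ\mathbf Z_k,\\
\hat{\mathbf F}_k(t)&=\hat{\mathbf P}_k(\mathbf A(t)+\mathbf H(t))+(\hat{\mathbf W}_k+\hat{\mathbf Y}_k)\mathbf C(t)+\boldsymbol\beta\circ\hat{\mathbf P}_k,
\end{aligned}\tag{5}$$

and abbreviate $\mathbf F_k=\mathbf F_k(t_k)$ and $\hat{\mathbf F}_k=\hat{\mathbf F}_k(t_k)$. The convex constraints are

$$\mathbf F_k+\mathbf F_k^T\preceq-\gamma\mathbf I,\qquad \hat{\mathbf F}_k+\hat{\mathbf F}_k^T\preceq-\gamma\mathbf I, \tag{6a}$$

$$\mathbf 0\prec\mathbf Z_k\preceq\boldsymbol\epsilon^{-1},\qquad \hat{\mathbf P}_k\succeq\boldsymbol\epsilon, \tag{6b}$$

$$\mathbf Z_k\succeq\mathbf Z_{k-1},\qquad \hat{\mathbf P}_k\preceq\hat{\mathbf P}_{k-1}\qquad(k\ge1), \tag{6c}$$

$$\|\mathbf W_{k,i}\|\le\kappa_i\lambda_{\min}(\mathbf Z_{k,i}),\qquad \|\mathbf Y_{k,ij}\|\le\iota_{ij}\lambda_{\min}(\mathbf Z_{k,j}), \tag{6d}$$

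$$\|\hat{\mathbf W}_{k,i}\|\le\mu_i\lambda_{\min}(\hat{\mathbf P}_{k,i}),\qquad \|\hat{\mathbf Y}_{k,ij}\|\le\omega_{ij}\lambda_{\min}(\hat{\mathbf P}_{k,i}). \tag{6e}$$

A solution determines the gains

$$\begin{aligned}
\mathbf K_{k,i}&=\mathbf W_{k,i}\mathbf Z_{k,i}^{-1},&\mathbf L_{k,ij}&=\mathbf Y_{k,ij}\mathbf Z_{k,j}^{-1},\\
\mathbf M_{k,i}&=\hat{\mathbf P}_{k,i}^{-1}\hat{\mathbf W}_{k,i},&\mathbf O_{k,ij}&=\hat{\mathbf P}_{k,i}^{-1}\hat{\mathbf Y}_{k,ij}.
\end{aligned}\tag{7}$$

These are held until $t_{k+1}=t_k+T_k$, where

$$T_k=\frac12\min\left\{\frac{-\lambda_{\max}(\mathbf F_k+\mathbf F_k^T)}{d_k},\ \frac{-\lambda_{\max}(\hat{\mathbf F}_k+\hat{\mathbf F}_k^T)}{\hat d_k}\right\}, \tag{8}$$

$$d_k=(a+h)\|\mathbf Z_k\|+b\|\mathbf W_k+\mathbf Y_k\|,\qquad \hat d_k=(a+h)\|\hat{\mathbf P}_k\|+c\|\hat{\mathbf W}_k+\hat{\mathbf Y}_k\|.$$

A positive number divided by zero is read as $+\infty$. If $T_k=\infty$, the current gains are kept forever.

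The following theorem is [2, Theorem 3] together with an explicit decay estimate. Part (ii) also implies [2, Corollary 1], which has additional dimension factors in the denominators.

**Theorem 1.** *Let Assumption 1 hold. Suppose that a solution of (6) is chosen at every update time, and that the gains and holding times are given by (7) and (8). Put $\rho=\max\{1/\epsilon,\|\mathbf Z_0^{-1}\|,\|\hat{\mathbf P}_0\|\}$. Then:*

*(i) The gain bounds (3) hold.*

*(ii) The update times do not accumulate, since for every $k$*

$$T_k\ge\frac\gamma2\min\left\{\frac{\epsilon}{a+h+bg},\ \frac1{\|\hat{\mathbf P}_0\|(a+h+c\hat g)}\right\}. \tag{9}$$

*(iii) Every solution of (4) satisfies, for $0\le s\le\tau$,*

$$\|\mathbf z(\tau)\|\le2\rho\left(1+\rho g\int_s^\tau\|\mathbf B(t)\|\,dt\right)\exp(-\beta(\tau-s))\,\|\mathbf z(s)\|, \tag{10}$$

*and the closed loop (1), (2) is globally asymptotically stable.*

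*Proof:* **Step 1: Gains and holding times.** By (7) and (6d),

$$\|\mathbf K_{k,i}\|\le\|\mathbf W_{k,i}\|/\lambda_{\min}(\mathbf Z_{k,i})\le\kappa_i.$$

The same estimate for the other three products in (7) proves (i). Summing over blocks gives $\|\mathbf K_k+\mathbf L_k\|\le g$ and $\|\mathbf M_k+\mathbf O_k\|\le\hat g$. Equation (7) also gives

$$\mathbf W_k+\mathbf Y_k=(\mathbf K_k+\mathbf L_k)\mathbf Z_k,\qquad \hat{\mathbf W}_k+\hat{\mathbf Y}_k=\hat{\mathbf P}_k(\mathbf M_k+\mathbf O_k). \tag{11}$$

Hence, by (6b) and (6c), $d_k\le(a+h+bg)/\epsilon$ and $\hat d_k\le\|\hat{\mathbf P}_0\|(a+h+c\hat g)$. Both numerators in (8) are at least $\gamma$, which proves (ii).

**Step 2: Drift between updates.** For $t\in[t_k,t_{k+1})$, Assumption 1 and (8) give

$$\|\mathbf F_k(t)-\mathbf F_k\|\le d_k(t-t_k)\le-\tfrac12\lambda_{\max}(\mathbf F_k+\mathbf F_k^T).$$

Also $\mathbf v^T\mathbf F_k\mathbf v\le\frac12\lambda_{\max}(\mathbf F_k+\mathbf F_k^T)\|\mathbf v\|^2$ for every vector $\mathbf v$. Both inequalities hold with hats as well. Therefore

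$$\mathbf v^T\mathbf F_k(t)\mathbf v\le0,\qquad \mathbf v^T\hat{\mathbf F}_k(t)\mathbf v\le0. \tag{12}$$

**Step 3: Decay.** Fix $s\le\tau$. Define a constant $\theta\ge1$ and, along a solution, a function $V$ by

$$\theta=1+\rho g\int_s^\tau\|\mathbf B(r)\|\,dr,\qquad V(t)=\mathbf x^T\mathbf Z_k^{-1}\mathbf x+\theta^2\,\mathbf e^T\hat{\mathbf P}_k\mathbf e\quad\text{on }[t_k,t_{k+1}).$$

Write $\mathbf p=\mathbf Z_k^{-1}\mathbf x$, so that the first term of $V$ equals $\mathbf p^T\mathbf Z_k\mathbf p$. By (6b) and (6c), all eigenvalues of $\mathbf Z_k$ and $\hat{\mathbf P}_k$ lie in $[1/\rho,\rho]$. Thus

$$\rho^{-1}\|\mathbf z\|^2\le V\le\rho\theta^2\|\mathbf z\|^2,\qquad 2\theta\|\mathbf p\|\|\mathbf e\|\le\|\mathbf p\|^2+\theta^2\|\mathbf e\|^2\le\rho V. \tag{13}$$

Note that $\boldsymbol\beta\circ\mathbf Z_k=\operatorname{diag}(\beta_i\mathbf Z_{k,i})\succeq\beta\mathbf Z_k$, and likewise for $\hat{\mathbf P}_k$. Between updates, we differentiate using (4), (5) and (11), and then apply (12) and (13):

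$$\begin{aligned}
\dot V&=2\mathbf p^T(\mathbf F_k(t)-\boldsymbol\beta\circ\mathbf Z_k)\mathbf p+2\theta^2\mathbf e^T(\hat{\mathbf F}_k(t)-\boldsymbol\beta\circ\hat{\mathbf P}_k)\mathbf e+2\mathbf p^T\mathbf B(t)(\mathbf K_k+\mathbf L_k)\mathbf e\\
&\le-2\beta V+2g\|\mathbf B(t)\|\,\|\mathbf p\|\,\|\mathbf e\|\\
&\le\left(-2\beta+\frac{\rho g}{\theta}\|\mathbf B(t)\|\right)V.
\end{aligned}$$

At an update, $V$ cannot increase, because $\mathbf z$ is continuous and (6c) gives $\mathbf Z_k^{-1}\preceq\mathbf Z_{k-1}^{-1}$ and $\hat{\mathbf P}_k\preceq\hat{\mathbf P}_{k-1}$. By (ii), there are finitely many updates in $[s,\tau]$. Hence

$$V(t)\exp\left(2\beta(t-s)-\frac{\rho g}{\theta}\int_s^t\|\mathbf B(r)\|\,dr\right)$$

is nonincreasing on $[s,\tau]$. At $t=\tau$ the subtracted term equals $(\theta-1)/\theta<1$, so

$$V(\tau)\le\exp(1-2\beta(\tau-s))\,V(s).$$

Together with (13) and $\exp(1/2)<2$, this is (10).

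Finally, Assumption 1 bounds the integral in (10) by $\|\mathbf B(s)\|(\tau-s)+b(\tau-s)^2/2$. For fixed $s$, the coefficient of $\|\mathbf z(s)\|$ is therefore bounded in $\tau$, which gives Lyapunov stability. It also tends to zero as $\tau\to\infty$, so every solution tends to the origin. ∎

We take $\gamma$ independent of $k$, as in [2, Corollary 1], and this is used only for (ii). If $\gamma$ is allowed to vary with $k$ and a minimum holding time is assumed instead, as in [2, Assumption 2], then (i) and (iii) hold with the same proof.

**Corollary 1.** *If, in addition to the hypotheses of Theorem 1, $\mathbf B(t)$ is bounded, then (4) is uniformly exponentially stable with any rate $\beta'\in(0,\beta)$.*

*Proof:* Apply (10), and note that $(1+\rho g\,r\sup_t\|\mathbf B(t)\|)\exp(-(\beta-\beta')r)$ is bounded for $r\ge0$. ∎

## IV. Examples

The two examples below are not needed for the proof. They show why Step 3 keeps track of the sizes of $\mathbf B(t)$ and of the gains.

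*1) ISS and uniform stability can fail:* Take one scalar plant with $A(t)=t$, $B(t)=C(t)=t+2$ and $H=0$. It is controllable and observable, and Assumption 1 holds with $a=b=c=1$ and $h=0$. Choose

$$\beta_1=\epsilon_1=\kappa_1=\mu_1=1,\qquad \gamma=2,\qquad Z_k=\hat P_k=1,\qquad W_k=\hat W_k=-1.$$

Then $F_k(t)=\hat F_k(t)=-1$, all of (6) holds, and $T_k=1/2$. The closed loop is

$$\dot x=-2x-(t+2)e,\qquad \dot e=-2e.$$

With the bounded input $e\equiv1$, the first equation has the unbounded solution $x=-t/2-3/4$. It is therefore not ISS, although it is exponentially stable without input. The proof of [2, Theorem 2] infers ISS from stability of the unforced system. That inference thus fails even under the hypotheses of [2, Theorem 3].

Moreover, the closed-loop solution with $x(s)=0$ and $e(s)=1$ has

$$x(s+1)=-\exp(-2)\int_s^{s+1}B(t)\,dt=-\exp(-2)\left(s+\tfrac52\right).$$

So the integral in (10) cannot be replaced by a constant independent of $s$, and the boundedness hypothesis cannot be dropped from Corollary 1.

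*2) Some restriction on the gains is needed:* Take one plant with $\mathbf A=\mathbf H=\mathbf 0$ and $\mathbf B=\mathbf C=\mathbf I_2$. Let $t_k=k$ and $\mathbf K_k=\mathbf M_k=-\mathbf I+4^k\mathbf J$, where $\mathbf J$ is the rotation by a right angle. Since $\mathbf K_k+\mathbf K_k^T=-2\mathbf I$, all the matrix inequalities of [2, Theorem 2] hold with identity Lyapunov matrices and $\beta_1=\epsilon_1=1$.

Let $\mathbf S(t)$ be the integral of this piecewise constant gain over $[0,t]$. The matrices involved commute, so

$$\mathbf e(t)=\exp(\mathbf S(t))\mathbf e(0),\qquad \mathbf x(t)=\mathbf S(t)\mathbf e(t)$$

solves (4). Since $\mathbf S(k)=-k\mathbf I+\frac13(4^k-1)\mathbf J$, for $\mathbf e(0)\neq\mathbf 0$ we obtain

$$\|\mathbf x(k)\|\ge\tfrac13(4^k-1)\exp(-k)\|\mathbf e(0)\|\longrightarrow\infty.$$

The intermediate result [2, Theorem 2] must therefore be read with a restriction such as (3), which its statement does not list. With (3) added, it follows from Step 3. Indeed, after the substitution (11), with $\mathbf Z_k$ the inverse of its controller Lyapunov matrix, its matrix inequalities are exactly (6b), (6c) and (12), and it assumes a minimum holding time.

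## V. Concluding Remarks

We have proved the main theorem of [2] from a single differential inequality, by choosing the weight of the observer error after fixing the time interval. The argument covers the unbounded input matrices that Assumption 1 permits. It also applies to every solution of (6), so the estimate (10) holds for sparse control networks whose links change from one update to the next.

As in [2], feasibility of (6) at every update is a hypothesis. Because (6c) ties each solution to the previous one, an early choice can restrict later ones. Conditions on the plant network that guarantee continued feasibility would be a useful addition to the design.
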